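# Representative Agents Without Chaos: √N Agents Determine a Diffused Population in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field diffusion planners are trained on small subsets of a large population, on the premise that about $\sqrt N$ agents can stand in for all $N$. We determine when this premise holds. Take two exchangeable laws on $N$ trajectories in a ball of radius $R$, with the same $M$-agent marginal, and add Gaussian noise of level $\sigma$ to every agent. The two *joint* laws are $\varepsilon$-close in total variation once $M\gtrsim\sqrt{\kappa N\log(1/\varepsilon)}+\log(1/\varepsilon)$, where $\kappa=e^{\Theta(R^2/\sigma^2)}-1$. The first term is necessary until it reaches order $N$. No chaos, smoothness or de Finetti representation is assumed, and nothing depends on the trajectory dimension. We also give matching bounds for marginals that agree only approximately. These yield the optimal coarse-to-fine schedule, the cost of learning from sub-sampled episodes, and order-$\sqrt N$ interaction expansions for all smoothed symmetric critics.

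## 1 Introduction

Diffusion planners (Janner et al., 2022; Ajay et al., 2023) fit a law over trajectories to logged data and plan by sampling from it. With $N$ agents, the target is a joint law on $N$ trajectories, which is expensive to fit when $N$ is in the thousands. The Mean-Field Diffuser of Li, Wang and Jin (2026), building on Park et al. (2024), trains on subsets of $M\ll N$ agents and enlarges the subset as the noise decreases. Its design rests on the claim that $M=\tilde O(\sqrt N)$ agents suffice.

The support offered for this claim is propagation of chaos: under Lipschitz, log-Sobolev and chaoticity assumptions, a small subset is nearly independent. That describes what a subset inherits from the population. Training on subsets needs the reverse implication, that a model which is right on subsets is right on the population. It also needs this for populations that are not chaotic, such as a team that commits to one of several joint plans. Li et al. do not prove that the scale $\sqrt N$ is necessary.

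We prove the reverse implication from exchangeability alone. If the $M$-agent marginals are within $\eta$ in total variation, the worst-case distance between the noised $N$-agent laws is

$$
\exp\Big(-\Theta\Big(\frac{M\,\min\{M,\log(2/\eta)\}}{\kappa N}\Big)\Big),\qquad \kappa=e^{\Theta(R^2/\sigma^2)}-1,
$$

up to a constant factor, for $M\le\min\{N/4,\kappa N\}$. Theorem 4.1 is the precise statement.

There are three obstacles.

- **(C1) Dimension.** Earlier bounds of this kind concern one bit per agent and use polynomials in one variable. A trajectory may have thousands of coordinates.
- **(C2) Resolution.** A subset locates the mean field to accuracy $1/\sqrt M$, while the whole population reveals it to accuracy $1/\sqrt N$. Estimating the mean field from the subset would therefore require $M$ of order $N$.
- **(C3) Finite population.** An exchangeable law need not be a mixture of i.i.d. laws. It can encode exact constraints, such as the parity of a count.

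Our contributions are as follows.

1. **Dimension-free resolution** (C1, C2). The $M$-agent marginal determines the *law* of the mean field at resolution $1/M$, in every dimension (Proposition 3.1).
2. **Extrapolation for general noise** (C1, C3). This transfers to the full joint law, for every exchangeable population and a broad class of channels (Theorem 3.3).
3. **Matching lower bounds.** A population cloned from few ancestors shows that the dependence on $M$, $N$, $\eta$ and the noise level is right (Theorem 4.1).
4. **Consequences for planners.** We obtain the subset size needed at each noise level, learning rates and a structure theorem for critics (Corollaries 4.2–4.5).

## 2 Problem Setup

**Populations and noise.** Let $\mathcal X$ be the closed ball of radius $R$ in $\mathbb R^D$, with $D\ge1$ arbitrary. A population is an exchangeable law $P$ on $\mathcal X^N$, and $P_M$ is its $M$-agent marginal. We write $P^\sigma$ for the law obtained by adding independent $\mathcal N(0,\sigma^2I_D)$ noise to every agent. This is the law that a diffusion sampler must produce at noise level $\sigma$.

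Logarithms are natural, $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $c,C>0$ denote absolute constants.

**Extrapolation error.** For $1\le M\le N$ and $\eta\in[0,1]$, define

$$
\Delta_M(\sigma,\eta)=\sup\big\{\mathrm{TV}(P^\sigma,Q^\sigma):\ P,Q\text{ exchangeable},\ \mathrm{TV}(P_M,Q_M)\le\eta\big\}.
$$

Throughout,

$$
\ell=\min\{M,\log(2/\eta)\},
$$

so that $\ell=M$ for exact marginals.

**Channels.** For a Markov kernel $K$, let $\mu K$ be the output law for input law $\mu$, and let $\mu(u)=\int u\,d\mu$. The upper bound uses one property of the noise.

**Definition 2.1 (Regular channel).** A kernel $K$ on a measurable input space is *$\kappa$-regular* if there is a measurable map $u$ into a separable real Hilbert space, with $|u(x)|^2\le\kappa$, such that

$$
\chi^2(\mu K\,\|\,\mu'K)\le|\mu(u)-\mu'(u)|^2
$$

for all finitely supported probability measures $\mu,\mu'$.

**Lemma 2.2.** Gaussian noise of level $\sigma$ on $\mathcal X$ is $\kappa$-regular with $\kappa=e^{4R^2/\sigma^2}-1$, for every $D$.

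Other examples are channels on countable alphabets with $a^{-1}\le dK_x/d\nu\le a$ for a fixed law $\nu$. For these, take $u(x)=\sqrt a\,(dK_x/d\nu-1)\in L^2(\nu)$ and $\kappa=a(a-1)$. They include uniform corruption of tokens and locally private randomizers.

## 3 Mean-field Extrapolation

In Sections 3.1 and 3.2 the input space is a finite set of any size, and $\pi_0,\pi_1$ are two laws for a random probability measure $\mu$ on it. We call them *$(M,\eta)$-close* if the two resulting laws of $M$ conditionally i.i.d. draws from $\mu$ are within $\eta$ in total variation. The vector $Z$ is an independent standard Gaussian. All proofs are in Appendix B.

### 3.1 Resolving the Mean Field

**Proposition 3.1 (Resolution).** Let $\pi_0,\pi_1$ be $(M,\eta)$-close, and let $v$ take values in $\mathbb R^d$ with $|v|\le L$. The laws of $\mu(v)+Z$ under $\pi_0$ and $\pi_1$ are within

$$
10\exp\Big(-\frac{\ell}{202}\min\Big\{1,\frac M{L^2}\Big\}\Big)
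$$

in total variation.

For exact marginals, $M$ of order $L$ is enough, whatever $d$ is. The proof writes the square root of the Gaussian density as a function of a random frequency, so that only scalar projections of $v$ appear. It then continues this function analytically to a region where it can be estimated from $M$ draws.

### 3.2 Replacing Agents by White Noise

**Proposition 3.2 (White-noise domination).** Let $K$ be $\kappa$-regular. Let $U$ be a uniform bit, let $\mu\sim\pi_U$, and let $Y_1,Y_2,\dots$ be i.i.d. from $\mu K$ given $(U,\mu)$. Then

$$
I(U;Y_1,\dots,Y_N)\le2\,I\big(U;\sqrt{2N}\,\mu(u)+Z\big).
$$

Consequently, if $\pi_0,\pi_1$ are $(M,\eta)$-close, the two laws of $(Y_1,\dots,Y_N)$ are within $6\delta$ in total variation, where

$$
\delta=\exp\Big(-\frac{\ell}{808}\min\Big\{1,\frac M{\kappa N}\Big\}\Big).\tag{1}
$$

The joint law of the agents depends nonlinearly on $\mu$. The proposition replaces it by a single linear observation.

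### 3.3 From Mixtures to Finite Populations

**Theorem 3.3 (General channels).** Let $K$ be $\kappa$-regular. Let $P,Q$ be exchangeable laws of $N$ inputs with $\mathrm{TV}(P_M,Q_M)\le\eta$. Then

$$
\mathrm{TV}(PK^{\otimes N},QK^{\otimes N})\le5\exp\Big(-\frac{c\,\ell}{(1+\kappa)^4}\min\Big\{1,\frac M{\kappa N}\Big\}\Big).
$$

The proof expands sampling without replacement around sampling with replacement. High-order terms are small because of the noise. Low-order terms are recovered from randomly reweighted populations, to which Proposition 3.2 applies.

## 4 Theoretical Analysis

Set

$$
\kappa_-=e^{R^2/(2\sigma^2)}-1,\qquad\kappa_+=e^{20R^2/\sigma^2}-1.
$$

Both are of order $R^2/\sigma^2$ when $\sigma\ge R$.

**Theorem 4.1 (Extrapolation from $M$ agents to $N$).** For all $D\ge1$, $R,\sigma>0$, $\eta\in[0,1]$ and $1\le M\le N$,

$$
\Delta_M(\sigma,\eta)\le5\exp\Big(-c\,\ell\,\min\Big\{1,\frac M{\kappa_+N}\Big\}\Big).
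$$

If $M\le N/4$, then also

$$
\Delta_M(\sigma,\eta)\ge\exp\Big(-C\,\ell\,\frac M{\kappa_-N}\Big).
$$

The lower bound uses only two trajectories. So the worst case in arbitrary dimension is no harder than on a line, apart from the constants.

**The number of representative agents.** Let $M^*(\sigma,\varepsilon)$ be the least $M\ge1$ with $\Delta_M(\sigma,0)\le\varepsilon$.

**Corollary 4.2 (Square-root law).** For $0<\varepsilon\le1/2$,

$$
c\min\Big\{N,\sqrt{\kappa_-N\log\tfrac1\varepsilon}\Big\}\le M^*(\sigma,\varepsilon)\le C\Big(\sqrt{\kappa_+N\log\tfrac1\varepsilon}+\log\tfrac1\varepsilon\Big).
$$

In particular, if $\sigma\ge R$ and $\log(1/\varepsilon)\le NR^2/\sigma^2$, then

$$
M^*(\sigma,\varepsilon)\asymp\frac R\sigma\sqrt{N\log(1/\varepsilon)}.
$$

At fixed accuracy, a constant number of agents suffices at noise $R\sqrt N$. The requirement doubles each time the noise is halved, and reaches order $\sqrt N$ at noise $R$. It is of order $N$ once the noise falls to a small constant times $R/\sqrt{\log N}$.

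**Coarse-to-fine generation.** These sizes can be used level by level.

**Corollary 4.3 (Optimal schedule).** Fix $\sigma_0>\dots>\sigma_J>0$. For each $k$, let $Q^{(k)}$ be any population with the same $M_k$-marginal as $P$, where $M_k\ge M^*(\sigma_k,\varepsilon/(2J+1))$. Start from $(Q^{(0)})^{\sigma_0}$, and for $k=1,\dots,J$ run the exact reverse diffusion of $Q^{(k)}$ from $\sigma_{k-1}$ to $\sigma_k$. The output is within $\varepsilon$ of $P^{\sigma_J}$.

Conversely, suppose that the law of a sampler at level $\sigma$ depends on $P$ only through $P_M$, with $M<M^*(\sigma,2\varepsilon)$. Then it is more than $\varepsilon$ from $P^\sigma$ for some $P$.

**Offline data.** With finitely many episodes, the marginal is known only approximately.

**Corollary 4.4 (Sub-sampled episodes).** Suppose that $P$ belongs to a known finite class $\mathcal Q$ of populations, and that we observe $n$ independent draws from $P_M$. Some estimator $\hat Q$ satisfies, with probability at least $0.9$,

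$$
\mathrm{TV}(\hat Q^\sigma,P^\sigma)\le\Delta_M\big(\sigma,\min\{1,C\sqrt{\log|\mathcal Q|/n}\}\big).
$$

If $M\le N/4$, there is a class of two populations such that, under one of them, any given estimator has error at least

$$
\tfrac12\exp\Big(-\frac{CM\min\{M,\log8n\}}{\kappa_-N}\Big)
$$

with probability at least $3/8$.

For $\sigma\asymp R$, classes of bounded size and $\log n\le M\le N/4$, the worst-case rate is thus $n^{-\Theta(M/N)}$. Subsets of size $\sqrt N$ determine the population, but learning it from them takes $e^{\Theta(\sqrt N)}$ episodes. With polynomially many episodes, the right subset size is $N/\log N$.

**Critics.** For $h:\mathcal X^M\to\mathbb R$, let $U_h(x)$ be the average of $h(x_{i_1},\dots,x_{i_M})$ over tuples of distinct indices.

**Corollary 4.5 (Interaction order).** Let $\varphi:(\mathbb R^D)^N\to[0,1]$ be measurable and permutation-invariant, and let $g(x)=\mathbb E\varphi(x+\sigma Z)$. For every $\eta\in(0,1]$ there are a constant $g_0$ and a kernel $h$ with $\|h\|_\infty\le1/(2\eta)$ such that

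$$
\sup_{x\in\mathcal X^N}|g(x)-g_0-U_h(x)|\le\Delta_M(\sigma,\eta).
$$

Taking $\eta=2e^{-M}$ shows that, at fixed $R/\sigma$ and fixed accuracy, every such critic is a sum of $O(\sqrt N)$-agent interactions.

**Which marginal must be fitted.** Theorem 4.1 assumes accuracy of the marginal *before* noise is added. This cannot be dropped in a dimension-free statement.

**Proposition 4.6 (Noised marginals do not suffice).** Let $s=NR^2/\sigma^2$ and $D=\lceil e^{s/4}\rceil$. There are populations $P,Q$ with $\mathrm{TV}((P_M)^\sigma,(Q_M)^\sigma)\le e^{-s/16}$ for all $M\le N/8$, while $\mathrm{TV}(P^\sigma,Q^\sigma)\to1$ as $s\to\infty$.

## 5 Conclusion

Exchangeability and noise alone make $\sqrt N$ agents representative of $N$, in total variation and in every dimension. The same theorem shows how the required number grows during denoising and how much precision the reduction costs.

**Limitations.**

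1. For $\sigma\ll R$, our bounds differ in the constant multiplying $R^2/\sigma^2$ in the exponent, which lies between $1/2$ and $20$. We also do not match them when $M>\kappa_+N$.
2. The results concern how many agents a model must be fitted on jointly. They do not justify cloning agents during sampling, and they do not give an efficient way to build an $N$-agent model from its marginal.
3. Reweighting by $e^V$, with $V$ of range $\beta$, may amplify total variation by a factor of order $e^\beta$. Our bounds therefore give no return guarantee for value tilts of order $N$.

**Future Work.** It remains to find the sharp low-noise exponent, and to extend the theorem to masked diffusion, whose channel is not regular.

## Appendix A: Related Work

**Symmetric laws on bits.** The closest earlier theorem is due to Bogdanov et al. (2019). If two symmetric laws on $\{0,1\}^N$ have equal $M$-marginals, their $N'$-marginals are within $O(N'^{3/2})e^{-\Omega(M^2/N')}$ for $N'\le N/64$. Huang and Viola (2022) and Williamson (2026) treat related degree–weight trade-offs and approximate marginals. For mixtures of coins, Tian et al. (2017) and Vinayak et al. (2019) obtain the resolutions $1/M$ and $1/\sqrt{M\log n}$.

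The shape of our exponent is therefore known for one bit per agent. To our knowledge, it has not been established for an arbitrary input space, or with the dependence on the noise level given here. Hsieh et al. (2026) derive total variation bounds from low-degree information for noisy symmetric laws on bits, against a fixed product law. In our setting both laws are arbitrary.

**Finite de Finetti theorems.** Diaconis and Freedman (1980) approximate a small marginal by a mixture of i.i.d. laws. Han and Niles-Weed (2024) compare a noisy permutation mixture with its i.i.d. counterpart. The expansion, spectral gap and permanent estimate in Steps 2 and 3 of Appendix B.4 are theirs. We include short proofs in the form we need.

**Size generalization and multi-agent critics.** Levin and Chandrasekaran (2026) and Tahmasebi and Weber (2026) obtain size generalization from continuity under sampling or from decay of high-order interactions. Zhan et al. (2024) assume a bounded interaction order in offline multi-agent RL. Corollary 4.5 derives an interaction order from noise alone.

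**Origins of the techniques.** Working with square roots of densities to gain a quadratic factor is suggested by quantum state conversion, superreplication and mean estimation (Lee et al., 2011; Chiribella et al., 2015; Kothari and O'Donnell, 2023). No quantum result is used. Polyanskiy et al. (2017) apply the three-lines theorem to statistical extrapolation. Proposition 3.2 is a "less noisy" comparison in the sense of Körner and Marton (1977), proved with the I-MMSE formula of Guo et al. (2005). The parity construction in the lower bound is the standard one from secret sharing.

## Appendix B: Proofs

We use the standard fact that a Poisson or binomial variable with integer mean is at least its mean with probability at least $1/2$.

### B.1 Proof of Lemma 2.2

Rescale so that $\sigma=1$, and put $\rho=\mu-\mu'$. Jensen's inequality gives $1/(\mu'K)\le\int\mu'(dx_0)/K_{x_0}$ for the densities. Also $\int K_xK_{x'}/K_{x_0}=e^{\langle x-x_0,x'-x_0\rangle}$. Hence

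$$
\chi^2(\mu K\|\mu'K)\le\sup_{|x_0|\le R}\iint e^{\langle x-x_0,x'-x_0\rangle}\rho(dx)\rho(dx').
$$

Write $\preceq$ for the positive-semidefinite order on kernels. Cauchy–Schwarz in the feature space of $e^{\langle x,x'\rangle}$ gives

$$
e^{-\langle x,x_0\rangle}e^{-\langle x',x_0\rangle}\preceq e^{R^2}e^{\langle x,x'\rangle}.
$$

Multiply by the kernel $e^{|x_0|^2}e^{\langle x,x'\rangle}$. The Schur product theorem yields

$$
e^{\langle x-x_0,x'-x_0\rangle}\preceq e^{2R^2}e^{2\langle x,x'\rangle}.
$$

Since $\rho$ has mass zero, we may replace the right side by $e^{2R^2}(e^{2\langle x,x'\rangle}-1)$ in the double integral. This kernel is continuous and positive semidefinite, with diagonal at most $e^{4R^2}-1$. Take $u$ to be its feature map. ∎

### B.2 Proof of Proposition 3.1

By enlarging $L$, assume $L^2\ge M$. Fix a measurable $\varphi:\mathbb R^d\to[0,1]$, and put $\pi=\pi_0-\pi_1$.

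**Step 1: Square-root representation.** Let $\psi_m$ be the square root of the $\mathcal N(m,I_d)$ density. Let $\mathcal L$ be the complex $L^2$ space of a standard Gaussian $\xi\in\mathbb R^d$, and let $e_m(\xi)=e^{i\langle\xi,m\rangle/2}$. Then

$$
\langle\psi_m,\psi_{m'}\rangle=e^{-|m-m'|^2/8}=\langle e_m,e_{m'}\rangle_{\mathcal L}.
$$

So there is a linear contraction $W:\mathcal L\to L^2(\mathbb R^d)$ with $We_m=\psi_m$ for all $m$. The form $B(F,G)=\int\varphi\,(WF)\,\overline{W\bar G}$ is complex bilinear and satisfies

$$
|B(F,G)|\le\|F\|\|G\|,\qquad B(e_m,e_{-m})=\mathbb E\varphi(m+Z).
$$

**Step 2: A holomorphic family.** Let $\theta(x)=\langle\xi,v(x)\rangle/2$, a centered Gaussian of variance at most $L^2/4$. Let $t(x)$ be $\theta(x)$ clipped to $[-4L^2,4L^2]$, and put $\rho=1/(8L^2)$. Define

$$
w(\zeta,t)=\frac{-it}{1-i\zeta t},\qquad E^\pm_\mu(\zeta)=\exp\Big(-\int w(\zeta,\pm t(x))\,\mu(dx)\Big)\in\mathcal L,
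$$

$$
f(\zeta)=\int B\big(E_\mu^+(\zeta),E_\mu^-(\zeta)\big)\,\pi(d\mu).
$$

For $|t|\le4L^2$, any pole of $w$ lies on the imaginary axis and has modulus at least $2\rho$. On $\Omega=\{\operatorname{Re}\zeta>0\}\cup\{|\zeta|<2\rho\}$, the function $w$ is therefore holomorphic and locally bounded, uniformly in $t$. Hence $f$ is holomorphic on $\Omega$. Direct calculation gives

$$
\operatorname{Re}w=|w|^2\operatorname{Re}\zeta.\tag{2}
$$

At $\zeta=0$ we have $E^\pm_\mu(0)=\exp(\pm i\int t\,d\mu)$. The Gaussian tail bound gives

$$
\mathbb E(\theta(x)-t(x))^2\le\int_0^\infty4y\,e^{-2(4L^2+y)^2/L^2}dy\le L^2e^{-32L^2}.
$$

Thus $\|E^\pm_\mu(0)-e_{\pm\mu(v)}\|\le Le^{-16L^2}\le e^{-15L^2}$, and

$$
\Big|\int\mathbb E\varphi(\mu(v)+Z)\,\pi(d\mu)-f(0)\Big|\le4e^{-15L^2}.\tag{3}
$$

**Step 3: Three bounds on $f$.**

(a) If $\operatorname{Re}\zeta>0$, then (2) gives $|E_\mu^\pm|\le1$, so $|f|\le2$.

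(b) If $|\zeta|\le\rho$, then $|1-i\zeta t|\ge1/2$, so $\operatorname{Re}w\ge-4\rho t^2$. By Jensen's inequality,

$$
\|E_\mu^\pm(\zeta)\|^2\le\int\mathbb E\,e^{\theta(x)^2/L^2}\mu(dx)\le\sqrt2.
$$

Hence $|f|\le2\sqrt2$.

(c) Put $\lambda=M/8$, and suppose $\operatorname{Re}\zeta\ge4/M$. By (2),

$$
|1-w/\lambda|^2=1-\lambda^{-2}|w|^2(2\lambda\operatorname{Re}\zeta-1)\le1.
$$

If $J\sim\mathrm{Poi}(\lambda)$ and $X_1,X_2,\dots$ are i.i.d. from $\mu$, then

$$
E_\mu^\pm(\zeta)=\mathbb E_{J,X}\prod_{j\le J}\big(1-w(\zeta,\pm t(X_j))/\lambda\big).
$$

Use independent copies for the two signs. Then $B(E_\mu^+,E_\mu^-)$ is the expectation of a statistic of modulus at most one, computed from $\mathrm{Poi}(M/4)$ draws from $\mu$. By Chernoff's bound, more than $M$ draws are needed with probability at most $e^{-M/2}$. Since $\pi_0,\pi_1$ are $(M,\eta)$-close and $\eta\le2e^{-\ell}$,

$$
|f(\zeta)|\le2\eta+2e^{-M/2}\le6e^{-\ell/2}.
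$$

**Step 4: Continuation to the origin.** Apply the three-lines theorem, using (a) and (c), on the strips $\epsilon\le\operatorname{Re}\zeta\le4/M$, and let $\epsilon\downarrow0$. This gives

$$
|f(\zeta)|\le6\exp(-\ell M\operatorname{Re}\zeta/8)\qquad\text{for }0<\operatorname{Re}\zeta\le4/M.
$$

Since $\rho\le4/M$, this covers the right half of the circle $|\zeta|=\rho$. Bound (b) covers the left half. The function $\log|f|$ is subharmonic, and the average of $(\cos\alpha)_+$ over the circle is $1/\pi$. Therefore

$$
\log|f(0)|\le\log6-\frac{\ell M\rho}{8\pi}=\log6-\frac{\ell M}{64\pi L^2}.
$$

Combine this with (3), using $\ell M/L^2\le L^2$ and $64\pi<202$. ∎

### B.3 Proof of Proposition 3.2

The input space is finite, so we may take $u$ to be $\mathbb R^d$-valued. Put $m=\mu(u)$, $G_s=\sqrt s\,m+Z$ and

$$
F_j(s)=I(U;Y_1,\dots,Y_j,G_s).
$$

For $O=(Y_1,\dots,Y_j,G_s)$, define

$$
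\mu'=\mathbb E[\mu\mid O],\qquad\mu''=\mathbb E[\mu\mid U,O],\qquad d_j(s)=\mathbb E|\mu''(u)-\mu'(u)|^2\le\kappa.
$$

**Step 1: The value of one more agent.** The law of $Y_{j+1}$ is $\mu'K$ given $O$, and $\mu''K$ given $(U,O)$. Since $\mathrm{KL}\le\chi^2$, regularity gives

$$
F_{j+1}(s)-F_j(s)=\mathbb E\,\mathrm{KL}(\mu''K\|\mu'K)\le d_j(s).\tag{4}
$$

**Step 2: The value of more precision.** The I-MMSE formula (Guo et al., 2005) states that, for a square-integrable random vector $m$,

$$
I(m;G_s)=\frac12\int_0^s\mathbb E|m-\mathbb E[m\mid G_{s'}]|^2\,ds'.
$$

Write $Y=(Y_1,\dots,Y_j)$. Since $G_s$ is independent of $(U,Y)$ given $m$,

$$
F_j(s)=F_j(0)+I(m;G_s\mid Y)-I(m;G_s\mid U,Y).
$$

Apply the formula conditionally to both terms. By Pythagoras, the difference of the two mean-square errors is $d_j$. Hence $F_j'(s)=d_j(s)/2$ for almost every $s$.

**Step 3: Interpolation.** Let $p_j(a)=e^{-a}a^j/j!$ and $F(a,s)=\sum_jp_j(a)F_j(s)$. The $F_j$ are uniformly bounded and uniformly Lipschitz. So $a\mapsto F(N-a,2a)$ is Lipschitz on $[0,N]$, and its derivative is almost everywhere

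$$
\sum_jp_j(N-a)\big[d_j(2a)-F_{j+1}(2a)+F_j(2a)\big].
$$

This is nonnegative by (4). Since $F_j(0)$ is nondecreasing in $j$,

$$
\tfrac12F_N(0)\le F(N,0)\le F(0,2N)=I(U;G_{2N}).
$$

**Step 4: Total variation.** Suppose that an observation has conditional laws at distance $\tau$ given $U=0$ and $U=1$. Its mutual information with $U$ is at least $\tau^2/2$, by Pinsker's inequality. It is at most $\tau\log2$, because the observation can be simulated from an erasure channel that reveals $U$ with probability $\tau$.

The distances $\tau_Y$ for the agents and $\tau_G$ for $G_{2N}$ therefore satisfy $\tau_Y^2\le3\tau_G$. Apply Proposition 3.1 with $v=\sqrt{2N}u$ and $L^2=2\kappa N$ to obtain $\tau_Y\le6\delta$. ∎

### B.4 Proof of Theorem 3.3

Put $\bar\kappa=1+\kappa$ and $\gamma=1/(4\bar\kappa)$, and let $\delta$ be as in (1).

**Step 1: Reduction to finitely many inputs.** Choose inputs $z_1,z_2,\dots$ whose images are dense in the range of $u$. Let $q_j(x)$ be the first of $z_1,\dots,z_j$ whose image is nearest to $u(x)$. Applying $q_j$ to every agent preserves exchangeability and does not increase the distance between marginals. Regularity gives

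$$
\mathrm{TV}(K_x,K_{q_j(x)})\le|u(x)-u(q_j(x))|\to0.
$$

By dominated convergence, the output laws converge in total variation. We may therefore assume that the input space is finite.

**Step 2: Expansion around the empirical measure.** Fix a configuration $x=(x_1,\dots,x_N)$ with empirical measure $\mu_x$. Put

$$
\nu=\mu_xK,\qquad f_i=\frac{dK_{x_i}}{d\nu}-1,\qquad\Gamma_{ij}=\frac1N\langle f_i,f_j\rangle_{L^2(\nu)}.
$$

Then $\sum_if_i=0$ and $\int f_i\,d\nu=0$. So $\Gamma\mathbf 1=0$, and regularity gives

$$
\operatorname{tr}\Gamma\le\frac1N\sum_i|u(x_i)-\mu_x(u)|^2\le\kappa.
$$

For densities $p,q$ with $p\ll q$, Hölder's inequality gives $1\le(\int\sqrt{pq})^2\int p^2/q$. Together with Cauchy–Schwarz, this yields

$$
1+N\Gamma_{ij}\ge\Big(\int\sqrt{(1+f_i)(1+f_j)}\,d\nu\Big)^2\ge\frac1{1+\chi^2(K_{x_i}\|K_{x_j})}\ge\frac1{1+4\kappa}\ge\gamma.
$$

The symmetric matrix $\Gamma+(1-\gamma)\mathbf 1\mathbf 1^\top/N$ thus has nonnegative entries and row sums $1-\gamma$. It agrees with $\Gamma$ on $\mathbf 1^\perp$, so $\|\Gamma\|\le1-\gamma$.

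Shuffle $x$ uniformly and apply $K^{\otimes N}$. The output has density $\sum_{k=0}^N\Lambda_k$ with respect to $\nu^{\otimes N}$, where

$$
\Lambda_k(y)=\frac1{(N)_k}\sum_{|A|=k}\ \sum_{\iota:A\hookrightarrow[N]}\ \prod_{j\in A}f_{\iota(j)}(y_j),\qquad(N)_k=\frac{N!}{(N-k)!}.
$$

Here $A\subseteq[N]$ and $\iota$ ranges over injections. The $\Lambda_k$ are orthogonal in $L^2(\nu^{\otimes N})$.

Fix a test $\varphi$ with values in $[0,1]$. Recalling that $\nu$ and $\Lambda_k$ depend on $x$, define

$$
a_k=\iint\varphi\,\Lambda_k\,d\nu^{\otimes N}\,(P-Q)(dx).
$$

By exchangeability, the quantity to be bounded is $|\sum_ka_k|$.

**Step 3: High orders.** Let $r=1+\gamma/2$. Replacing each $f_i$ by $\sqrt rf_i$ in the density and taking the squared norm gives

$$
\sum_kr^k\|\Lambda_k\|^2=\frac1{N!}\operatorname{perm}\big(\mathbf 1\mathbf 1^\top+rN\Gamma\big).
$$

By Wick's formula, the permanent equals $\mathbb E\prod_i|g_0+\sqrt r\,g_i|^2$. Here $g_0$ is a standard circular complex Gaussian, and $(g_i)_{i\ge1}$ is an independent circular Gaussian vector with covariance $N\Gamma$.

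Since $\sum_{i\ge1}g_i=0$, the AM–GM inequality bounds the permanent by $\mathbb E(W_0+r\sum_j\lambda_jW_j)^N$. The $\lambda_j$ are the eigenvalues of $\Gamma$, and the $W_j$ are independent unit exponentials. After division by $N!$, this moment is the complete homogeneous symmetric polynomial of degree $N$ in $(1,r\lambda_1,r\lambda_2,\dots)$. Since $r\lambda_j\le1-\gamma/2$,

$$
\sum_kr^k\|\Lambda_k\|^2\le\prod_j\frac1{1-r\lambda_j}\le\exp\Big(\frac{2r\kappa}\gamma\Big)\le e^{10\bar\kappa^2}.
$$

Using orthogonality and $\log r\ge\gamma/3$, we get, for every integer $k_0\ge0$,

$$
\Big|\sum_{k>k_0}a_k\Big|\le2\exp\Big(5\bar\kappa^2-\frac{k_0+1}{24\bar\kappa}\Big).\tag{5}
$$

**Step 4: Random reweighting.** Let $\alpha_1,\dots,\alpha_N$ be i.i.d. angles with density $(1+\cos\alpha)/2\pi$, independent of $x$. Then $\mathbb Ee^{i\alpha_1}=1/2$, and $\mathbb Ee^{ij\alpha_1}=0$ for $j\ge2$.

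For a fixed angle $\vartheta$, put $\omega_j=\cos(\alpha_j-\vartheta)$, with average $\bar\omega$. For $t\in\mathbb C$, define

$$
\mu^t=\frac1N\sum_j\big(1+t(\omega_j-\bar\omega)\big)\delta_{x_j}.
$$

Then $\mu^tK=(1+tg)\nu$, where $g=N^{-1}\sum_j\omega_jf_j$. Consider the polynomial

$$
H_\vartheta(t)=\int\mathbb E_\alpha\Big[\int\varphi\,d(\mu^tK)^{\otimes N}\Big](P-Q)(dx)=\sum_kh_k(\vartheta)t^k,
$$

and put $t_0=1/(2\sqrt{\bar\kappa})$.

*Real $|t|\le t_0$.* Here $\mu^t$ is a probability measure. Drawing $M$ times from it amounts to reading $x$ at $M$ random indices that are independent of $x$. At most $M$ distinct agents are read. By exchangeability, the laws of $\mu^t$ under $P$ and $Q$ are $(M,\eta)$-close. Proposition 3.2 gives $|H_\vartheta(t)|\le6\delta$.

*Complex $|t|\le t_0$.* Since $\int g\,d\nu=0$, the total mass of $|(\mu^tK)^{\otimes N}|$ is at most

$$
(1+t_0^2\|g\|^2)^{N/2}\le\exp(t_0^2\,\omega^\top\Gamma\omega/2).
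$$

We may center $\omega$, because its coordinates have a common mean and $\Gamma\mathbf 1=0$. For $\xi\sim\mathcal N(0,\Gamma)$, Hoeffding's lemma gives

$$
\mathbb E\,e^{t_0^2\omega^\top\Gamma\omega/2}=\mathbb E\,e^{t_0\langle\xi,\omega-\mathbb E\omega\rangle}\le\mathbb E\,e^{t_0^2|\xi|^2/2}\le(1-t_0^2\kappa)^{-1/2}\le2.
$$

In particular, $|H_\vartheta(t)|\le6$.

On either half of the disc $|t|<t_0$, the function $1-\frac2\pi\big|\arg\frac{t_0+t}{t_0-t}\big|$ is harmonic. It equals $1$ on the real diameter and $0$ on the arc. It is at least $1/2$ for $|t|\le t_0/3$, since $2\arcsin(1/3)<\pi/4$. The maximum principle for $\log|H_\vartheta|$ gives $|H_\vartheta(t)|\le6\sqrt\delta$ for $|t|\le t_0/3$. By Cauchy's estimate,

$$
|h_k(\vartheta)|\le6\sqrt\delta\,(3/t_0)^k.\tag{6}
$$

**Step 5: Low orders.** The coefficient of $t^k$ in $\prod_j(1+tg(y_j))$ is $\sum_{|A|=k}\prod_{j\in A}g(y_j)$. Its Fourier coefficient at $e^{-ik\vartheta}$ is

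$$
(2N)^{-k}\sum_{|A|=k}\ \sum_{\iota:A\to[N]}\ \prod_{j\in A}e^{i\alpha_{\iota(j)}}f_{\iota(j)}(y_j).
$$

Averaging over $\alpha$ removes every non-injective $\iota$ and gives weight $2^{-k}$ to every injection. Therefore

$$
\frac1{2\pi}\int_0^{2\pi}e^{ik\vartheta}h_k(\vartheta)\,d\vartheta=\frac{(N)_k}{(4N)^k}\,a_k.
$$

Since $(N)_k\ge(N/e)^k$, inequality (6) implies

$$
|a_k|\le6\sqrt\delta\,(66\sqrt{\bar\kappa})^k\le6\sqrt\delta\,e^{5\bar\kappa k}.\tag{7}
$$

**Step 6: Assembly.** Put $T=\log(1/\delta)$ and $k_0=\lfloor T/(20\bar\kappa)\rfloor$. By (7), $\sum_{k\le k_0}|a_k|\le12e^{-T/4}$. Adding (5), the distance $\tau$ between the output laws satisfies

$$
\tau\le14\exp\Big(5\bar\kappa^2-\frac T{480\bar\kappa^2}\Big).
$$

Since $\tau\le1$,

$$
\tau\le\tau^{1/(5\bar\kappa^2)}\le5\exp\Big(-\frac T{2400\bar\kappa^4}\Big).
$$

Substituting (1) proves the theorem. ∎

### B.5 Proof of Theorem 4.1

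**Step 1: Upper bound.** Apply Theorem 3.3 with $\kappa=e^{4R^2/\sigma^2}-1$, and note that $\kappa(1+\kappa)^4\le\kappa_+$. If $\kappa\le1$, absorb $(1+\kappa)^4$ into $c$. If $\kappa>1$, the minimum in Theorem 3.3 equals $M/(\kappa N)$. The claim follows in both cases.

**Step 2: Two cloned populations.** Now let $M\le N/4$. Choose an integer $1\le b\le M+1$, and put $d=\lfloor N/b\rfloor$. Then $d\ge2$ and $d\ge N/(2b)$.

Draw signs $s_1,\dots,s_b$ uniformly, conditioned on their product being $+1$ for $P$ and $-1$ for $Q$. For each $j$, place $d$ agents at $s_jRe_1$. Place the remaining $N-bd$ agents at $Re_1$, and shuffle all agents uniformly.

**Step 3: The noised populations are distinguishable.** Let $\beta=\Pr(|Z_1|\le R/\sigma)$. A square contains its inscribed disc, so $\beta^2\ge1-e^{-R^2/(2\sigma^2)}$. Hence $\beta^2/(1-\beta^2)\ge\kappa_-$.

Put $a=\pi/(2d)$, and define the unit-modulus function

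$$
\chi(y)=\frac{1+i\operatorname{sign}(y_1)\tan(a)/\beta}{\sqrt{1+\tan^2(a)/\beta^2}}.
$$

For an agent at $\pm Re_1$, the mean of $\chi$ after noise is $\varrho e^{\pm ia}$, where

$$
\varrho=\Big(1+\frac{1-\beta^2}{\beta^2}\sin^2a\Big)^{-1/2}\ge e^{-a^2/(2\kappa_-)}.
$$

Given the signs, the product of $\chi$ over all agents has mean $\varrho^Ne^{ia(N-bd)}\,i^b\prod_js_j$. Its means under $P^\sigma$ and $Q^\sigma$ therefore differ by $2\varrho^N$ in modulus. Hence

$$
\mathrm{TV}(P^\sigma,Q^\sigma)\ge\varrho^N\ge\exp\Big(-\frac{\pi^2b^2}{2\kappa_-N}\Big).\tag{8}
$$

**Step 4: The marginals are close.** If $b=M+1$, any $M$ agents miss a block, so $P_M=Q_M$.

Suppose $b\le M$. Retain each agent independently with probability $p=2M/N\le1/2$. At least $M$ agents are retained with probability at least $1/2$. So $\mathrm{TV}(P_M,Q_M)$ is at most twice the distance between the two laws of the pair of retained counts at $\pm Re_1$.

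Let $B=\mathrm{Bin}(d,p)$ and $\Xi=\frac12(B\otimes\delta_0-\delta_0\otimes B)$. The difference between the two count laws is $2\,\Xi^{*b}$, convolved with the law of the counts from the leftover agents. Thus

$$
\mathrm{TV}(P_M,Q_M)\le2\|\Xi^{*b}\|_1.
$$

Put $k=2M/b$, so that $k\ge\max\{2,dp\}$. Shifting $\mathrm{Bin}(m,p)$ by one moves it in total variation by its largest atom, which is at most $(mp(1-p))^{-1/2}$. Hence

$$
t_j:=\mathrm{TV}(B^{*(j+1)},B^{*j})\le\frac{dp}{\sqrt{jdp(1-p)}}\le\sqrt{2k/j}\qquad(j\ge1).
$$

It follows that $t_j\le2\sqrt{k/(j+1)}$ for all $j\ge0$.

For $g\ge1$, the measure $\Xi^{*(g-1)}$ is the average of $\pm B^{*J}\otimes B^{*(g-1-J)}$ over $J\sim\mathrm{Bin}(g-1,1/2)$. Since $\mathbb E(J+1)^{-1}\le2/g$,

$$
\|\Xi^{*g}\|_1\le\mathbb E[t_J+t_{g-1-J}]\le4\sqrt{2k/g}.
$$

For $g=\lceil240k\rceil\le250k$, this is at most $1/e$. The norm is submultiplicative under convolution, and $\|\Xi\|_1\le1$. Therefore

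$$
\mathrm{TV}(P_M,Q_M)\le2e^{-\lfloor b/g\rfloor}\le2e\cdot e^{-b^2/(500M)}.
$$

**Step 5: Choice of $b$.** Take

$$
b=\min\Big\{M+1,\ \Big\lceil\sqrt{500M\log(2e/\eta)}\Big\rceil\Big\},
$$

with $b=M+1$ if $\eta=0$. Step 4 gives $\mathrm{TV}(P_M,Q_M)\le\eta$. Since $\ell\ge\log2$, we have $b^2\le CM\ell$. Substitute this in (8). ∎

### B.6 Proofs of the Remaining Results

**Corollary 4.2.** Set $\eta=0$, so that $\ell=M$, and solve the two bounds of Theorem 4.1 for $M$. The case $M^*>N/4$ accounts for the term $N$ in the lower bound. ∎

**Corollary 4.3.** Let $\epsilon_k$ be the distance from $P^{\sigma_k}$ at level $k$, and put $\varepsilon'=\varepsilon/(2J+1)$. Then $\epsilon_0\le\varepsilon'$. The $k$-th reverse kernel maps $(Q^{(k)})^{\sigma_{k-1}}$ to $(Q^{(k)})^{\sigma_k}$. By data processing,

$$
\epsilon_k\le\epsilon_{k-1}+\mathrm{TV}\big(P^{\sigma_{k-1}},(Q^{(k)})^{\sigma_{k-1}}\big)+\mathrm{TV}\big((Q^{(k)})^{\sigma_k},P^{\sigma_k}\big)\le\epsilon_{k-1}+2\varepsilon'.
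$$

For the converse, take two populations with equal $M$-marginals whose noised laws are more than $2\varepsilon$ apart. The sampler has the same law for both. ∎

**Corollary 4.4.** We use the minimum-distance estimator (Devroye and Lugosi, 2001). For each pair of laws in $\mathcal Q$, choose a set attaining the distance between their $M$-marginals. Let $\hat Q$ minimize the largest discrepancy from the empirical measure on these sets. Hoeffding's inequality and a union bound give $\mathrm{TV}(\hat Q_M,P_M)\le C\sqrt{\log|\mathcal Q|/n}$ with probability at least $0.9$.

For the lower bound, take the pair from B.5 with $\eta=1/(4n)$. The two data laws are within $1/4$, so any test between them errs with probability at least $3/8$ under one of them. An estimate whose error is less than half the distance in (8) would identify the population. ∎

**Corollary 4.5.** First restrict the inputs to a finite subset of $\mathcal X$. Linear programming duality gives

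$$
\min_{g_0,\ \|h\|_\infty\le1/(2\eta)}\|g-g_0-U_h\|_\infty=\max_\rho\Big(\int g\,d\rho-\frac{\|\rho_M\|_1}{2\eta}\Big),
$$

where $\rho$ ranges over symmetric signed measures with mass zero and $\|\rho\|_1\le1$.

Write $\rho=t(P-Q)/2$, with $t\in[0,1]$ and $P,Q$ exchangeable. The objective is at most

$$
\frac t2\Big(\mathrm{TV}(P^\sigma,Q^\sigma)-\frac{\mathrm{TV}(P_M,Q_M)}\eta\Big).
$$

This is at most $\Delta_M(\sigma,\eta)/2$ if $\mathrm{TV}(P_M,Q_M)\le\eta$, and nonpositive otherwise.

Finally, $g$ is uniformly continuous, and $\Delta_M(\sigma,\eta)>0$ for $\eta>0$. Round the inputs to a finite net fine enough to change $g$ by at most $\Delta_M(\sigma,\eta)/2$, and compose $h$ with the rounding map. ∎

**Proposition 4.6.** Under $P$, place all agents at $Re_j$, where $j$ is uniform on $[D]$. Under $Q$, place all agents at $0$. For $M\le N/8$,

$$
\chi^2\big((P_M)^\sigma\,\|\,(Q_M)^\sigma\big)=\frac{e^{MR^2/\sigma^2}-1}D\le e^{-s/8},
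$$

which gives the first claim.

Now consider the event that some coordinate of $(\sigma\sqrt N)^{-1}\sum_iY_i$ exceeds $0.9\sqrt s$, where the $Y_i$ are the noised agents. Under $Q^\sigma$, its probability is at most $De^{-0.405s}\to0$. Under $P^\sigma$, its probability is at least $\Pr(Z_1>-0.1\sqrt s)\to1$. ∎
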